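# Turning Back Is Necessary for Accurate Navigation on a Stale Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle without GPS or odometry can navigate by matching its images to an outdated map, and it has been argued that detours gain little when the per-image evidence margin $D$ is uniform. We determine what is achievable on a random planar map when $D$ is small and the motion noise has covariance $\Sigma$. A goal-pointing controller, released at an unknown position, passes within $R^{1+o(1)}$ of the goal, where
$$R=\exp\!\big(2\pi\sqrt{\det\Sigma}\,/D\big).$$
Exponential error is unavoidable in forward flight. With descriptors of at least $1/D$ bits, every feedback policy that keeps advancing misses by $e^{c/D}$, even with the whole map and unlimited computation. The constant in $R$ is sharp for policies whose command complexity is small relative to the descriptor length. In contrast, a vehicle that turns back for $O(D^{-1}\log L)$ steps of a flight of length $L$ stops exactly on the goal. Active localization is therefore exponentially more accurate than forward flight, even when the margin is uniform.

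## 1. Introduction

An aircraft that has lost GPS can still compare its camera images with an old map. Gao, Lanier, Xing and Jacobs [1] measure the value of this comparison by a margin $D$, the expected log-evidence that one image supplies against a wrong position. They argue that a controller only chooses where the margin is sampled, so that on uniform terrain it may as well point at the goal. This leaves two questions. How accurately can the vehicle arrive at a given margin? Can motion really do nothing more?

Both answers depend on motion noise. Weak evidence must be summed over many images, and that requires knowing how the images are placed relative to one another. Without odometry there are exponentially many possible placements. In the plane the evidence eventually overcomes this ambiguity, but only after a time exponential in $1/D$. A vehicle that revisits places can remove the ambiguity directly, because its images agree with each other even when they barely agree with the map.

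Our contributions are:

- **The accuracy of goal-pointing flight.** A goal-pointing controller misses by at most $R^{1+o(1)}$ (Thm. 1). The exponent cannot be improved by direct policies of low command complexity, or by any direct policy when descriptors are very long (Thm. 3).
- **An exponential lower bound for all forward policies.** With $d$-bit descriptors, the miss distance and the position error near the goal exceed $\exp(c\min\{1/D,\sqrt{d/D}\})$ (Thm. 2). The policy may steer toward any favorable pattern in the map.
- **Exact arrival by a short detour.** Loop closure brings the miss distance to zero with $O(D^{-1}\log L)$ detour steps (Thm. 4). This gives an exponential separation at uniform margin (Cor. 1).

## 2. Related Work

**Limits of Map-Based Localization.** The bounds of [1] compare individual particles with the true trajectory. O'Leary et al. [2] derive a Cramér–Rao law for map matching under a constant position error. Our bounds account for every trajectory the motion noise can produce, and they hold in closed loop.

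**Tracking and Directed Polymers.** The posterior of a random walker observed by a noisy sensor array is a planted directed polymer [3]. For that model, McCulloch and Nahum [4] predict an exponential localization length in two dimensions by renormalization arguments and simulation. Their Eq. (12) equals $R$ after a change of parameters. Theorems 1 and 3 prove this law for the miss distance in map-based navigation.

The corresponding scale for the polymer free energy was established in [5, 6] and refined up to constant factors in [7, 8]. We borrow from Berger and Lacoin [6] the use of one high-order chaos term as a test statistic. These works have no controller, and their environment is redrawn at each time step. Here one fixed map is reused at all times, and the controller knows it in advance. Berger and Peres [9] study a related detection problem in a fixed scenery.

**Active Loop Closing.** Revisiting places to remove motion uncertainty is an old idea [10, 11, 12], as is matching local submaps [13]. We prove that it gives an exponential advantage over all forward policies.

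**Decoupling.** Lemma 3 adapts classical decoupling [14] to coefficients selected by feedback. Lemma 5 combines Pinelis's hyperbolic-cosine argument [15] with the method of mixtures [16].

## 3. Problem Statement

Positions are cells of $\mathbb Z^2$. We write $|x|$ for the sup norm and $B_w=\{x:|x|\le w\}$, and call $x_1$ the *column* of $x$. The goal is the origin. The vehicle starts at an arbitrary fixed, unknown cell $p_0$ of
$$\Omega(L)=\{x:-2L\le x_1\le -L,\ |x_2|\le L/4\}.$$

**Motion.** A command $a_t\in B_v$ produces $p_{t+1}=p_t+a_t+e_t$. The disturbances $e_t\in B_b$ are i.i.d. with mean zero and covariance $\Sigma$. Each of the values $(0,0)$, $(1,0)$, $(0,1)$ has positive probability. The integers $b,v$ satisfy $v\ge6b$.

**Map and world.** The map descriptors $M(x)\in\{\pm1\}^d$ are independent and uniform. The world descriptor $W(x)$ is obtained by multiplying each bit of $M(x)$, once and for all, by an independent sign of mean $\beta/\alpha$. The observation $z_t$ multiplies each bit of $W(p_t)$ by a fresh sign of mean $\alpha\in(0,1]$.

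On a first visit, each observed bit thus has correlation $\beta>0$ with the map. The expected log-evidence at $p$ against $p+\Delta$ is $2\beta\operatorname{artanh}\beta$ times the Hamming distance between $M(p)$ and $M(p+\Delta)$. Its mean is the margin
$$D=d\beta\operatorname{artanh}\beta .$$

**Policies.** A policy knows $M$ and all parameters. It chooses $a_t$ from $z_0,\dots,z_t$ and may randomize.

- It is *forward* if every command has first coordinate at least $b+1$, so that the vehicle always enters a new column.
- It is *direct* if every command has first coordinate $v$.

The *miss distance* is $\min_t|p_t|$.

We let $D\to0$ with $v$, $\alpha$ and the disturbance law fixed. The parameters $d,\beta,L$ may vary, and always $L\ge R^3$. "With high probability" (w.h.p.) means with probability tending to one over all the randomness, including the map. Constants $c,C$ depend only on the fixed quantities, and on $\varepsilon$ in statements that involve it.

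## 4. Method

### 4.1. Reference-Map Localization

**Observation likelihood.** Relative to the uniform law, the likelihood of $z$ at a new cell with map descriptor $m$ is
$$1+\omega(z,m)=\prod_{i=1}^d(1+\beta z_im_i).$$

**Position fix.** Fix $\varepsilon\in(0,1/10)$ and set
$$\gamma=\varepsilon^2/100,\quad n=\lceil R^{2+2\varepsilon}\rceil,\quad J=\lceil n^\varepsilon\rceil,\quad N=2nJ,\quad w=\lceil n^\gamma\sqrt N\rceil. \tag{1}$$
A *leg* consists of $N$ direct commands chosen in advance. Let $S_t=e_0+\dots+e_{t-1}$, and let $\mathbb E_S$ denote averaging over an independent copy of this walk. After a leg, each candidate starting cell $y\in B_{4L}$ receives the score
$$\Lambda(y)=\mathbb E_S\Big[\mathbf 1\{\max_{t\le N}|S_t|\le w\}\prod_{t=1}^N\big(1+\omega(z_t,M(y+a_0+\dots+a_{t-1}+S_t))\big)\Big].$$
This is the total mass of an unnormalized Bayes filter confined to a tube. The cell is *accepted* if $\Lambda(y)>e^{n^\gamma}$.

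### 4.2. Goal-Directed Control

The first leg repeats the command $(v,0)$. After each leg, the controller takes an accepted cell and adds the leg's commands to obtain an estimate $\hat p=(-\ell,h)$. It then points at the goal: its cumulative command after $j$ further steps is $(vj,\lfloor-hvj/\ell\rfloor)$.

If $\ell\le3vN$, it keeps this heading permanently. Otherwise it flies one leg and takes another fix. If no cell is accepted, or if $|h|\ge\ell$, it repeats $(v,0)$ from then on. This policy is direct.

### 4.3. Loop-Closing Detour

Two observations are declared to show the same cell when their inner product exceeds $\alpha^2d/2$. Let $e^*$ be an extreme point of the convex hull of the support of $e_t$. If two disturbances sum to $2e^*$, then both equal $e^*$.

A *base* is a square $o+B_{2b}$ containing the vehicle, together with a stored observation of each of its cells, labelled by position relative to $o$.

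**Creating a base.** Call the current cell $o$. For each $y\in o+B_{2b}$ in turn, command $y-o-e^*$, store the observation, and command $o-y-e^*$. The vehicle returns to $o$ exactly when both disturbances equal $e^*$, and then the stored observation shows $y$. After any failure, start again from the current cell.

**Shifting a base.** To record a cell $y$ with $|y-o|\le2b+1$, aim at $y-e^*$ from the current recognized cell, store the observation, and command $o-y+e^*$. With disturbances $e,e'$, the vehicle lands at $o+e+e'$, which is inside the base. If that cell is $o+2e^*$, the stored observation shows $y$. Otherwise repeat. Recording $4b+1$ cells shifts the base by one cell along an axis. All these commands have norm at most $5b+1\le v$.

**Flight plan.** Let $\ell_0=D^{-1}\log L$, $L_0=L$ and $L_{j+1}=\max\{L_j^{3/4},A\ell_0\}$, where $A$ is a large constant. Stage $j$ has three steps.

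1. Create a base at $o$ and shift it along a row. This gives observations $z^{(i)}$ of $o+(i,0)$ for $1\le i\le m_j=\lceil40D^{-1}\log L_j\rceil$.
2. Estimate $o$ by the $y\in B_{3L_j}$ that maximizes $\sum_i\langle z^{(i)},M(y+(i,0))\rangle$.
3. If $L_{j+1}\le L_j/4$, fly open loop with direct commands to $(-\frac32L_{j+1},0)$, up to rounding, and begin the next stage. Otherwise shift the base until it is centered at the goal. Then aim at the center until it is recognized, and stop.

## 5. Theoretical Analysis

**Setup.** Consider a forward policy, and restart the clock at a stopping time when the vehicle is at $x$. Let $\mathcal F_0$ contain the map, the policy's random seed, and all positions and observations so far. Let $\mathcal F_t$ add $z_1,\dots,z_t$. Put
$$u_t=x+a_0+\dots+a_{t-1},\qquad \omega_t(y)=\omega(z_t,M(u_t+y)).$$
Then $p_t=u_t+S_t$, and $u_t$ is $\mathcal F_{t-1}$-measurable.

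Let $Q$ be the law under which $\mathcal F_0$ and $S$ keep their distributions, while $z_1,z_2,\dots$ are independent uniform noise. Every cell entered is new, so up to time $t$ the true law $P$ has $Q$-density $\prod_{s\le t}(1+\omega_s(S_s))$.

Write $q_n$ for the law of $S_n$, and put
$$g_n=\sum_yq_n(y)^2,\qquad G_n=\sum_{j=1}^n g_j,\qquad \lambda=(1+\beta^2)^d-1\sim D.$$
The local limit theorem [17] gives $\max q_n\le C/n$ and $g_n\sim(4\pi n\sqrt{\det\Sigma})^{-1}$. Hence, for fixed $\theta>0$,
$$\lambda G_n\to\theta\quad\text{when } n=R^{2\theta+o(1)}. \tag{2}$$

We write $\|\cdot\|_r$ for moment norms and $\|\cdot\|$ for Euclidean or Hilbert norms. We use four standard inequalities.

- **(I1) Hypercontractivity [18].** For functions of uniform signs, multiplying the degree-$j$ part by $3^{-j/2}$ is a contraction from $L^2$ to $L^4$. A Gaussian polynomial of degree $m$ satisfies $\|X\|_r\le r^{m/2}\|X\|_2$ for $r\ge2$.
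- **(I2) Square function [19, 20].** For independent uniform signs $\epsilon_j$, predictable $h_j$ and $r\ge4$, we have $\|\sum\epsilon_jh_j\|_r\le C\sqrt r\,\|(\sum h_j^2)^{1/2}\|_r$.
- **(I3) Gaussian concentration.** For a matrix $A$ and a standard Gaussian vector $\zeta$, the $L^r$ norm of $\|A\zeta\|$ is at most $\|A\|_{\rm HS}+C\sqrt r\|A\|_{\rm op}$.
- **(I4) Freedman's inequality [21].** A sum of $J$ martingale differences, bounded by $K$ and with conditional variances at most $\sigma^2$, exceeds $s$ with probability at most $\exp(-s^2/(2J\sigma^2+2Ks))$.

### 5.1. What Goal-Pointing Achieves

A *chain* is a sequence of time–cell pairs $(t_j,y_j)$ whose times and columns both increase strictly.

**Lemma 1 (Chain orthogonality).** *Under $Q$, the products $\prod_j\omega(z_{t_j},M(y_j))$ belonging to distinct chains are orthogonal. For a chain of length $k$, the second moment is $\lambda^k$.*

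*Proof.* The function $\omega$ has mean zero in each argument separately, and second moment $\lambda$. Two products are therefore orthogonal unless they use the same times and the same cells. In that case monotonicity makes the chains equal, and their factors are independent. ∎

**Lemma 2 (One leg gives a fix).** *Use the parameters (1), and fix a starting cell $x$ and the commands of a leg. Let $\mathcal T=\{\max_{t\le N}|S_t|\le w\}$. For small $D$, each of the following has probability at most $e^{-n^\gamma}$:*

1. *$\mathcal T$ fails or $x$ is rejected;*
2. *$\mathcal T$ holds and a given $y$ with $|y-x|>2w$ is accepted.*

*Proof.* For the second event, fix a true path satisfying $\mathcal T$ and a path contributing to $\Lambda(y)$. They never occupy the same cell at the same time. By Lemma 1, the product of their likelihoods has $Q$-mean one. Thus $\mathbb E_P[\Lambda(y)\mathbf 1_{\mathcal T}]\le1$, and Markov's inequality applies.

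For the first event, the maximal Azuma–Hoeffding inequality gives $P(\mathcal T^c)\le Ce^{-cn^{2\gamma}}$. We now construct a test that separates $P$ from $Q$.

*Step 1: one block.* For a block of $n$ steps with initial offset $y$, the law $P_y$ of the map and observations has $Q$-density
$$Z_y=\mathbb E_S\prod_{t\le n}(1+\omega_t(y+S_t)).$$
Let $Z_y^{(j)}$ collect the terms with $j$ factors $\omega$. By Lemma 1, different orders are orthogonal, and
$$\mathbb E_Q Z_y^{(j)}Z_{y'}^{(j)}=\lambda^j\sum_{1\le t_1<\dots<t_j\le n}\Pr(S_{t_1}-S'_{t_1}=y'-y)\prod_{i=2}^jg_{t_i-t_{i-1}}, \tag{3}$$
where $S'$ is an independent copy of $S$.

Let $\mu_j$ be the sum of (3) over $y'$, and take $k=\lfloor\frac\varepsilon7\log n\rfloor$. By (2), both $\lambda G_n$ and $\lambda G_{\lfloor n/2k\rfloor}$ tend to $1+\varepsilon$. Hence
$$\mu_j\le2^jn,\qquad \mu:=\mu_k\ge\lambda\lfloor n/2\rfloor(1+\varepsilon/2)^{k-1}\ge n^{1+4\gamma}.$$

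Draw $V$ uniformly from $B_w$, and set
$$X=\sum_{y'\in V+B_{3w}}Z_{y'}^{(k)},\qquad\sigma^2=49w^2\mu.$$
Then $\mathbb E_QX=0$ and $\mathbb E_QX^2\le\sigma^2$. For $y\in B_w$ the sum includes all of $y+B_w$. Since $w/\sqrt n\to\infty$, (3) gives $\mathbb E_{P_y}X\ge\mu/2$.

*Step 2: the second moment under $P_y$.* Let $X_0$ be the statistic with $V=0$. Translation invariance of the map gives $\mathbb E_{P_y}X^2=\mathbb E_Q[\bar ZX_0^2]$, where $\bar Z$ is the average of $Z_{y-V}$ over $V$.

Each term of $X_0^2$ involves at most $2k$ observations, so only orders up to $2k$ of $\bar Z$ contribute. Order $j\ge1$ has second moment at most $\mu_j/|B_w|$.

The contraction in (I1) maps the polynomial $X_0$ formed with $3\beta$ to the one formed with $\beta$. Replacing $\beta$ by $3\beta$ multiplies $\lambda$ by at most $10$, so $\|X_0\|_4^2\le10^k\sigma^2$. Cauchy–Schwarz now gives
$$\mathbb E_{P_y}X^2\le\sigma^2\Big(1+\sqrt{2\cdot400^k\,n/|B_w|}\Big)\le2\sigma^2,$$
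because $400^k\le n^{6\varepsilon/7}$ and $|B_w|\ge8n^{1+\varepsilon}$.

Clip $X$ to $[-16\sigma^2/\mu,\,16\sigma^2/\mu]$. This changes each mean by at most $\mu/8$. The clipped statistic has mean at most $\mu/8$ under $Q$, and at least $3\mu/8$ under $P_y$ for every $y\in B_w$.

*Step 3: many blocks.* Start blocks at times $2nj$, $0\le j<J$, with independent shifts $V$. Let $E$ be the event that the clipped statistics sum to more than $J\mu/4$. Block $j$ reads the map only in the band of columns
$$x_1+2vnj+\big(-4w,\ 4w+(v+b)n\big].$$
These bands are disjoint because $w=o(n)$. Under $Q$ the statistics are therefore independent.

Under $P$, reveal at step $j$ the map and world in band $j$, the block's shift, and the motion and sensor noise up to time $2n(j+1)$. If $S_{2nj}\in B_w$, the vehicle spends the block inside its band. Given the earlier steps, the statistic then has its law under $P_{S_{2nj}}$. If $S_{2nj}\notin B_w$, replace the statistic by $\mu$, which changes nothing on $\mathcal T$. By (I4),
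$$Q(E)+P(E^c\cap\mathcal T)\le2e^{-cJ\mu^2/\sigma^2}\le2e^{-c'n^{2\gamma}}.$$

Finally,
$$P(x\text{ rejected},\mathcal T,E)=\mathbb E_Q\big[\Lambda(x)\mathbf 1\{\Lambda(x)\le e^{n^\gamma}\}\mathbf 1_E\big]\le e^{n^\gamma}Q(E).$$
Adding $P(E^c\cap\mathcal T)$ and $P(\mathcal T^c)$ proves the claim. ∎

**Theorem 1 (Goal-pointing accuracy).** *For any $d\ge1$ and $R^3\le L\le\exp(R^\gamma)$, the controller of Sec. 4.2 has miss distance at most $R^{1+3\varepsilon}$ w.h.p.*

*Proof.* The actual legs depend on the map, so we apply Lemma 2 to all hypothetical legs. We range over:

- the leg index $i\le L$, which specifies the motion and sensor noise;
- the starting cell and the candidate cell in $B_{4L}$;
- the $O(L^2)$ possible command strings.

The total failure probability is $O(L^7e^{-n^\gamma})=o(1)$. Outside this event, every estimate is within $3w$ of the true position. The legs do start in $B_{4L}$, since lateral motion is at most $7/5$ times forward motion.

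It remains to check that the headings are admissible. Since $N=o(L)$, the first estimate has $|h|/\ell\le1/4+o(1)$. Each later estimate is within $7w$ of the point predicted from the preceding one. The slope $h/\ell$ therefore changes by $O(w/\ell)$ at each fix. The ranges $\ell$ decrease by at least $N$ per leg and stay above $N$, so the total change is $O((w/N)\log L)=o(1)$. Thus $|h|<\ell$ throughout.

The final heading carries the estimate to within $O(1)$ of the goal in at most $3N$ steps. The true position is then within $O(w)$ of the goal. By (1), $w=O(R^{(1+\varepsilon)(1+\varepsilon+2\gamma)})=o(R^{1+3\varepsilon})$. ∎

### 5.2. No Forward Policy Avoids Exponential Error

**The final window.** In this subsection and the next, $N\le R^2$ is a new parameter tending to infinity. Put $T=2vN$ and $w=\lceil\sqrt N\log N\rceil$, so that $\max_{t\le T}|S_t|\le w$ w.h.p.

Restart the clock when the column first reaches $-vN$ or beyond, and reveal the position $x$. A visit to $B_{\sqrt N}$ can then occur only at a time $t\in[N/2,T)$, and only if $|x|\le5v^2N$. If $|x|$ is larger, move the vehicle to $(x_1,0)$. This can only increase the probabilities that we bound. Hence we may assume $u_t\in B_{CN}$ for all $t\le T$.

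Define the unnormalized predictive filter
$$\pi_t(y)=\mathbb E_S\Big[\mathbf 1\{S_t=y\}\prod_{s<t}(1+\omega_s(S_s))\Big].$$
For every $\mathcal F_{t-1}$-measurable set $\Gamma$,
$$P(S_t\in\Gamma)=\mathbb E_Q\sum_{y\in\Gamma}\pi_t(y). \tag{4}$$

We show that $\pi_t$ is uniformly small. Lemma 1 no longer suffices, because $u_t$ depends on both the map and the observations. The next lemma removes that dependence at a constant cost per order. Fix an even integer $r\in[4\log N,5\log N]$, so that any family of $O(N^3)$ objects has at most $e^r$ members.

**Lemma 3 (Decoupling under feedback).** *Let $\epsilon_{s,i}$ be finitely many independent uniform signs, ordered lexicographically and independent of a $\sigma$-field $\mathcal G$. Let $u_s$ take values in a fixed set $U$ with $|U|\le e^r$, and be determined by $\mathcal G$ and the signs $\epsilon_{s',i}$ with $s'<s$. Let the coefficients $K(\mathbf s,\mathbf i,\mathbf u)\in L^r$ be indexed by $k$-tuples, be $\mathcal G$-measurable, and vanish unless $(s_1,i_1)<\dots<(s_k,i_k)$. Then*
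$$\Big\|\sum_{\mathbf s,\mathbf i}K\big(\mathbf s,\mathbf i,(u_{s_j})_j\big)\prod_j\epsilon_{s_j,i_j}\Big\|_r^2\le C^k\sum_{\mathbf s}\max_{\mathbf u\in U^k}\Big\|\sum_{\mathbf i}K(\mathbf s,\mathbf i,\mathbf u)\prod_j\phi_{j,i_j}\Big\|_r^2,$$
*where the $\phi_{j,i}$ are fresh independent standard Gaussians and $C$ is absolute.*

*Proof.* Group the sum by its last sign, as $\sum_{s,i}\epsilon_{s,i}Y_{s,i}(u_s)$. Here $Y_{s,i}(u)$ has the last entry of $\mathbf u$ frozen at $u$. Write $Y_s(u)$ for the vector $(Y_{s,i}(u))_i$.

The coefficients $Y_{s,i}(u_s)$ are predictable. By (I2) and Minkowski's inequality, the left side is at most
$$Cr\sum_s\big\|\,\|Y_s(u_s)\|\,\big\|_r^2\le Cr\,|U|^{2/r}\sum_s\max_u\big\|\,\|Y_s(u)\|\,\big\|_r^2 .$$
We have $|U|^{2/r}\le e^2$, and a standard Gaussian has $L^r$ norm at least $\sqrt{r/e}$. The last expression is therefore at most
$$C\sum_s\max_u\Big\|\sum_i\phi_{k,i}Y_{s,i}(u)\Big\|_r^2.$$
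For fixed $s$ and $u$, the inner sum has the original form with order $k-1$, once $\phi_{k,\cdot}$ is added to $\mathcal G$. Apply induction, and bound each maximum of a sum by the sum of the maxima. ∎

Let $\zeta_1,\zeta_2,\dots$ be independent fields of i.i.d. standard Gaussians on $\mathbb Z^2$. For $0<t_1<\dots<t_h<t$, define recursively
$$f_t=q_t,\qquad f_{t_1,\dots,t_h,t}=q_{t-t_h}*(\zeta_hf_{t_1,\dots,t_h}).$$

**Lemma 4 (Gaussian chains stay spread out).** *For $t\le T$, $h\ge0$ and every $y$,*
$$\sum_{0<t_1<\dots<t_h<t}\|f_{t_1,\dots,t_h,t}(y)\|_r^2\le C^{h+1}r^h\,t^{-5/4}.$$

*Proof.* We track local averages at every scale, through $f^*(m)=\max_y(q_m*f^2)(y)$ for $m\ge0$.

Let $\tilde f=q_n*(\zeta f)$ with $\zeta$ a fresh field. Given $f$, we can write $(q_m*\tilde f^2)(y)=\|A\zeta\|^2$ for a matrix $A$ with
$$\|A\|_{\rm HS}^2=(q_m*q_n^2*f^2)(y)\le\frac Cn f^*(m+n).$$
For a unit vector $\xi$, Cauchy–Schwarz gives $(q_n*(\xi f))^2\le f^*(n)\,(q_n*\xi^2)$. Hence
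$$\|A\|_{\rm op}^2\le\frac{C}{m+n}f^*(n).$$

Let $F_{h,t}(m)$ be the sum of $\|f^*_{t_1,\dots,t_h,t}(m)\|_{r/2}$ over $t_1<\dots<t_h$. For $m+t\le T$, the maximum over $y$ involves $O(N^2)$ cells, so it costs at most $e^2$ in $L^{r/2}$. By (I3),
$$F_{h,t}(m)\le C\sum_{n=1}^{t-1}\Big[\frac{F_{h-1,t-n}(m+n)}n+\frac{r\,F_{h-1,t-n}(n)}{m+n}\Big]. \tag{5}$$

Put $\Phi_t(m)=t^{-3/4}(m+t)^{-1/2}(m+1)^{-1/4}$. The base case is $F_{0,t}(m)\le C/(t(m+t))\le C\Phi_t(m)$.

Substitute $\Phi$ for $F_{h-1}$ in (5). The first sum is at most $C\Phi_t(m)\log T$, because
$$\sum_{n<t}(t-n)^{-3/4}n^{-1}\le Ct^{-3/4}\log T.$$
The second sum, without its factor $r$, is
$$t^{-1/2}\sum_{n<t}\frac{(t-n)^{-3/4}(n+1)^{-1/4}}{m+n}.$$
The terms with $n\le t/2$ contribute at most $Ct^{-5/4}\min\{(m+1)^{-1/4},\,t^{3/4}/(m+1)\}$. The remaining terms contribute at most $Ct^{-1/2}/(m+t)$. Both quantities are at most $C\Phi_t(m)$.

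Since $\log T\le r$, induction gives $F_{h,t}\le C^{h+1}r^h\Phi_t$. Take $m=0$. ∎

In (5), the logarithm from the time sum and the factor $r$ from the high moment enter additively. This is what produces an exponent of order $1/D$.

**Theorem 2 (Exponential error in forward flight).** *There is $c>0$ such that the following holds with*
$$\rho=\exp\big(c\min\{1/D,\sqrt{d/D}\}\big).$$
*Take any forward policy and any estimates $\hat p_t$ computed from the map and the observations up to time $t$. W.h.p., there is no time at which $|p_t|\le\rho^{10}$ and $|\hat p_t-p_t|\le\rho$. In particular, the miss distance exceeds $\rho$ w.h.p.*

*Proof.* Take $N=\lceil\rho^{20}\rceil$, and work under $Q$. Expand $\pi_t(y)$ in the factors $\beta z_{s,i}M_i(u_s+S_s)$. Its order-$k$ part $\pi_t^{(k)}(y)$ has the form of Lemma 3, with $\mathcal G=\mathcal F_0$ and
$$K(\mathbf s,\mathbf i,\mathbf u)=\beta^k\,\mathbb E_S\Big[\mathbf 1\{S_t=y\}\prod_jM_{i_j}(\mathbf u_j+S_{s_j})\Big].$$
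We set $K=0$ unless $(\mathbf s,\mathbf u)$ is consistent with some sequence of forward commands.

*Step 1: decouple twice.* Lemma 3 replaces the observed bits by Gaussians $\phi_{j,i}$ and makes $(\mathbf s,\mathbf u)$ deterministic.

Now order the map bits by column, then row, then bit index. Forward motion ensures that the map bits in each term occur in strictly increasing order. We may therefore apply Lemma 3 to them, with one value of $s$, a singleton $U$, and $\mathcal G=\sigma(\phi)$. At a further cost $C^k$, the $j$-th map factor becomes $\phi'_{j,i_j}(\mathbf u_j+S_{s_j})$, where the $\phi'_{j,i}(\cdot)$ are independent standard Gaussian fields.

*Step 2: group equal times.* Suppose $\mathbf s$ takes the distinct values $t_1<\dots<t_h$. The decoupled expression is $f_{t_1,\dots,t_h,t}(y)$ with each $\zeta_l$ replaced by a field $\chi_l$. If $t_l$ occurs $m$ times, then after relabelling and translation
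$$\chi_l(y')=\beta^m\sum_{i_1<\dots<i_m}\prod_{j=1}^m\phi_{j,i_j}\phi'_{j,i_j}(y').$$

Given $\phi$, all the variables $\chi_l(y')$ are independent and symmetric. The one displayed has standard deviation at most $\sigma_l=\beta^m\prod_j\|\phi_{j,\cdot}\|$. By (I1), its even moments up to order $r$ are at most those of $\sqrt e\,r^{(m-1)/2}\sigma_l\zeta_l(y')$.

The walk weights are nonnegative and $r$ is even. Expanding the $r$-th power therefore shows that this Gaussian replacement can only increase the $r$-th moment.

*Step 3: sum the orders.* Each $\|\phi_{j,\cdot}\|$ has $L^r$ norm at most $\sqrt{d+r}$. There are $\binom{k-1}{h-1}$ choices of multiplicities. Lemma 4 gives, for $k\ge1$,
$$\|\pi_t^{(k)}(y)\|_r^2\le\big(C\beta^2(d+r)\big)^k\sum_{h=1}^k\binom{k-1}{h-1}r^{k-h}\,C^{h+1}r^ht^{-5/4}\le\big(C'\beta^2(d+r)r\big)^kt^{-5/4}.$$
Here $\beta^2(d+r)r\le Dr+Dr^2/d$, which is below $1/(4C')$ when $c$ is small. Summing over $k$ yields $\|\pi_t(y)\|_r\le Ct^{-5/8}$. There are $O(N^3)$ relevant pairs $(t,y)$, so
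$$\mathbb E_Q\max_{N/2\le t\le T}\max_y\pi_t(y)\le CN^{-5/8}.$$

*Step 4: conclude.* Suppose $|p_t|\le\rho^{10}$, $|\hat p_t-p_t|\le\rho$ and $|S_t|\le w$. Then the column of $u_t$ lies in $[-2w,2w]$, which happens for at most $4w+1$ values of $t$. Also $S_{t+1}\in\hat p_t-u_t+B_{\rho+b}$. The column condition and this set are both $\mathcal F_t$-measurable. By (4), the probability that such a time exists is at most
$$o(1)+Cw\rho^2N^{-5/8}=o(1)+O(N^{-1/40}\log N)=o(1).$$
The claim about the miss distance is the case $\hat p_t\equiv0$. ∎

### 5.3. The Sharp Exponent

A direct policy has *command complexity at most $H$* if every string of $\lfloor R^2\rfloor$ consecutive commands it can issue belongs to a list of size at most $e^H$ that does not depend on the map.

The controller of Sec. 4.2 has $H=O(\log L)$, because such a string consists of at most two pieces, each specified by an estimate and a phase. Every direct policy has $H=O(R^2)$.

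We use the final window with $N=\lceil R^{2-2\varepsilon}\rceil$, and put $\lambda'=(1+\varepsilon)\lambda$. For an $\mathcal F_{t-1}$-measurable function $f$, let
$$\mathcal V_t(f)=\mathbb E_Q\Big[\Big(\sum_yf(y)\omega_t(y)\Big)^2\,\Big|\,\mathcal F_{t-1}\Big].$$
A *test weight* is the constant $1$ or a function $q_n(y'-\cdot)$ with $n\le T$.

**Lemma 5 (Variance along a fixed route).** *Fix a starting cell, a deterministic string of direct commands, a time $t\le T$ and a test weight $h$. Then, for small $D$,*
$$Q\big(\mathcal V_t(h\pi_t)>\lambda'\|h\pi_t\|^2\big)\le CNd\,e^{-\varepsilon^2d/32}.$$

*Proof.* Put $f=h\pi_t$ and $\eta=\varepsilon/4$. Telescoping the likelihood gives
$$\omega(z,m)=\beta\sum_iz_im_i\psi_i(z,m),\qquad\psi_i(z,m)=\prod_{j<i}(1+\beta z_jm_j).$$
Terms with different $i$ are orthogonal as functions of uniform $z$. Hence $\mathcal V_t(f)=\beta^2\sum_i\|A_i\|^2$, where
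$$A_i=\sum_yf(y)M_i(u_t+y)\,\psi_i(\cdot,M(u_t+y))\in L^2(\{\pm1\}^d).$$

Fix $z_1,\dots,z_{t-1}$, and reveal the map bits by column, row and bit index. The value $f(y)$ depends only on columns before that of $u_t+y$. Each bit therefore changes one $A_i$ by $\pm\xi$, where $\xi$ is predictable and $\|\xi\|^2\le(1+\lambda)f(y)^2$.

Convexity of $s\mapsto\cosh(\theta\sqrt s)$ gives
$$\mathbb E\cosh(\theta\|A\pm\xi\|)\le\cosh(\theta\|A\|)\cosh(\theta\|\xi\|)\le\cosh(\theta\|A\|)\,e^{\theta^2\|\xi\|^2/2}.$$
On the event $E_\sigma=\{(1+\lambda)\|f\|^2\le\sigma^2\}$, the resulting supermartingale yields
$$\mathbb E_Q\Big[\mathbf 1_{E_\sigma}\prod_i\cosh(\theta_i\|A_i\|)\Big]\le e^{\sigma^2\|\theta\|^2/2}\qquad(\theta\in\mathbb R^d).$$

Average over $\theta\sim\mathcal N(0,\eta\sigma^{-2}I)$ and apply Markov's inequality:
$$Q\Big(E_\sigma,\ \sum_i\|A_i\|^2>(1+2\eta)d\sigma^2\Big)\le(1-\eta)^{-d/2}e^{-\eta(1+2\eta)d/2}\le e^{-\eta^2d/2}.$$

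If $f\ne0$, then $\|f\|^2$ lies between $e^{-CNd}$ and $e^{CNd}$. Take a union bound over the $O(Nd)$ relevant values $\sigma^2\in(1+\eta)^{\mathbb Z}$. The claim follows from $d\beta^2\le\lambda$ and $(1+2\eta)(1+\eta)(1+\lambda)\le1+\varepsilon$. ∎

**Theorem 3 (Matching lower bound).** *If $d/(H+1/D)\to\infty$, then every direct policy of command complexity at most $H$ has miss distance greater than $R^{1-3\varepsilon}$ w.h.p. In particular, this holds for every direct policy when $d\ge R^3$.*

*Proof.* Let $\tau$ be the first time at which $\mathcal V_t(h\pi_t)>\lambda'\|h\pi_t\|^2$ for some test weight. The event $\{\tau=t\}$ belongs to $\mathcal F_{t-1}$. Only $e^HN^{O(1)}$ combinations of starting cell, command string, time and weight are relevant. Lemma 5 therefore gives $Q(\tau\le T)=o(1)$.

Let $\tilde\pi$ be the filter with $\omega_s$ replaced by $\omega_s\mathbf 1\{s<\tau\}$. Then
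$$\tilde\pi_t=q_t+\sum_{s<t}\mathbf 1\{s<\tau\}\,q_{t-s}*(\omega_s\pi_s).$$
The summands are martingale differences under $Q$. Hence $\nu_t=\mathbb E_Q\|\tilde\pi_t\|^2$ satisfies
$$\nu_t\le g_t+\lambda'\sum_{s<t}g_{t-s}\nu_s.$$
By (2), $\lambda'G_T\to1-\varepsilon^2$. Among $k+1$ gaps summing to $t$, one is at least $t/(k+1)$. Iterating the inequality gives
$$\nu_t\le\frac Ct\sum_{k\ge0}(k+1)^2(\lambda'G_T)^k\le\frac Ct\qquad(t\le T).$$

The stopped likelihood ratio $\tilde Z=\sum_y\tilde\pi_{T+1}(y)$ satisfies $\mathbb E_Q\tilde Z^2\le1+\lambda'\sum_{t\le T}\nu_t\le C$. By Cauchy–Schwarz,
$$P(\tau\le T)=\mathbb E_Q[\tilde Z\mathbf 1\{\tau\le T\}]=o(1).$$

Put $\rho=N^{1/2-\varepsilon}\ge R^{1-3\varepsilon}$ and $t_*=N+2w$. W.h.p., $\max_{t\le T}|S_t|\le w$, and $|S_t-S_{t_*}|\le\rho$ whenever $|t-N|\le2w$. Since the policy is direct, $|p_t|\le\rho$ then forces $|t-N|\le2w$. It follows that $S_{t_*}$ lies in
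$$\Gamma=\bigcup_{|t-N|\le2w}(-u_t+B_{2\rho}).$$
This set is $\mathcal F_{t_*-1}$-measurable and has at most $Cw\rho$ cells. By (4) and Cauchy–Schwarz,
$$P(S_{t_*}\in\Gamma,\ \tau\ge t_*)\le(Cw\rho\,\nu_{t_*})^{1/2}=o(1).\qquad∎$$

### 5.4. What Turning Back Achieves

**Theorem 4 (Exact arrival).** *Let $\ell_0=D^{-1}\log L$ and $d\ge24\alpha^{-4}\log\ell_0$. W.h.p., the policy of Sec. 4.3 stops on the goal cell within $(1+o(1))|p_0|/v$ steps, and all but $O(\ell_0)$ of its commands are direct.*

*Proof.* First consider an ideal flight in which every comparison and every position estimate is correct. Its trajectory depends only on $p_0$ and the disturbances.

Given the past, each attempt to create a base or record a cell has bounded length and succeeds with probability bounded below. Creating a base and shifting it $m$ times therefore takes at most $Cm$ steps, except with probability $e^{-m}$.

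Suppose stage $j$ starts in $\Omega(L_j)$. For $A$ large, its survey moves the vehicle by at most $L_j/10$. If another stage follows, the target is at least $0.5L_j$ ahead and at most $0.35L_j$ to the side, so direct commands suffice. The open-loop error is at most $L_j^{2/3}$, except with probability $Ce^{-cL_j^{1/3}}$. The next stage then starts in $\Omega(L_{j+1})$.

The $L_j$ decrease geometrically and stay at least $A\ell_0\to\infty$, so these failure probabilities sum to $o(1)$. Since $\sum_j\log L_j=O(\log L)$, the surveys take $O(\ell_0)$ steps in total. The last stage has $L_j\le4A\ell_0$, so carrying the base to the goal and landing on it take $O(\ell_0)$ steps w.h.p. The open-loop segments take $|p_0|/v+O(L^{3/4}+\ell_0)$ steps, and $\ell_0=O(\log^2L)$.

Now condition on the ideal trajectory, which is independent of the map, the world and the sensor noise. By Hoeffding's inequality, each of its $O(\ell_0^2)$ comparisons is answered wrongly with probability at most $e^{-\alpha^4d/8}\le\ell_0^{-3}$.

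In stage $j$, the score of the true cell $o$ is a sum of $m_jd$ independent signs of mean $\beta$. For $y\ne o$, the signs in the score are independent and uniform. Indeed, a nonempty finite set of cells differs from each of its nonzero translates. Any nonempty product of these signs therefore contains a map bit independent of all its other factors, and has mean zero.

Each score falls on the wrong side of $m_jd\beta/2$ with probability at most $e^{-m_jd\beta^2/8}\le L_j^{-4}$. A union bound over the $O(L_j^2)$ candidates, and then over stages, shows that the actual flight equals the ideal one w.h.p. ∎

**Corollary 1 (Exponential separation at uniform margin).** *Let $d=\lceil D^{-2}\rceil$ and $L=\lceil R^3\rceil$. W.h.p., the margin between every two distinct cells of $B_{4L}$ is $(1+o(1))D$. Nevertheless:*

1. *each forward policy misses the goal by at least $e^{c/D}$ w.h.p.;*
2. *the goal-pointing controller misses by between $R^{1-3\varepsilon}$ and $R^{1+3\varepsilon}$ w.h.p.;*
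3. *the loop-closing policy stops on the goal w.h.p., using $O(D^{-2})$ commands that are not direct.*

*Proof.* Since $d/\log L\to\infty$, Hoeffding's inequality and a union bound show that all Hamming distances between distinct cells of $B_{4L}$ are $(1+o(1))d/2$. Theorem 2 gives the first claim, Theorems 1 and 3 the second, and Theorem 4 the third. ∎

## 6. Further Analyses

**A positive margin does not concentrate the belief.** In Cor. 1, the margin is positive at every nonzero displacement, and the evidence per step is bounded by $O(D^{-1/2})$. The concentration time and the cap on detour gains in [1] are then polynomial in $1/D$, for any particle count and horizon up to $\exp(D^{-O(1)})$. Yet no forward policy locates itself to within $e^{c/D}$ near the goal.

The martingale inequality in [1] says that each wrong particle loses weight relative to the true trajectory. With motion noise, however, the true trajectory has exponentially small prior weight. That inequality therefore does not imply that the posterior concentrates near the true position.

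**The separation survives conditionally independent observations.** Our margin averages over changes in the world, and these changes persist on a revisit. This feature is not essential. Suppose instead that an image contains $d$ bits with fresh noise and correlation $\beta$ to $M(p)$, together with $d$ persistent uniform bits that are absent from the map.

Even with the world held fixed, observations are now independent given the positions, and the margin is as uniform as in Cor. 1. In forward flight the extra bits are independent randomness, so Theorems 1–3 are unchanged. Theorem 4 holds with the extra bits used to recognize revisits.

## 7. Conclusion

On a random planar map, an arbitrarily small margin still supports goal-pointing navigation over very long ranges, with miss distance $\exp((2\pi\sqrt{\det\Sigma}+o(1))/D)$. For descriptors of at least $1/D$ bits, no filter or forward steering rule avoids an error exponential in $1/D$. A short detour removes that error, because it reveals the relative positions of the images. The value of active localization therefore cannot be read from the variation of the margin alone.

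**Limitations.** The map has independent cells, the motion noise is bounded with known law, and there are no obstacles. The results are asymptotic, and the constants in the detour are not optimized. The controller of Thm. 1 re-aims once per leg, unlike the particle-mean controller of [1]. The constant $2\pi\sqrt{\det\Sigma}$ is proved optimal only under the complexity condition of Thm. 3. For unrestricted forward policies we obtain the correct order of the exponent when $d\ge1/D$, and the weaker bound $\exp(c\sqrt{d/D})$ for shorter descriptors.

## References

[1] R. Gao, M. Lanier, E. Xing, N. Jacobs. Localization is sufficient for GPS-denied aerial navigation. arXiv:2611.37888, 2026.

[2] J. O'Leary, B. Moran, W. Li, A. D. Greentree, A. Kealy. A cubic Cramér–Rao path-length law for scalar-map localisation. arXiv:2611.36872, 2026.

[3] S. W. P. Kim, A. Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263, 2024.

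[4] E. McCulloch, A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

[5] H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. arXiv:0901.0699, 2009.

[6] Q. Berger, H. Lacoin. The high-temperature behavior for the directed polymer in dimension 1+2. arXiv:1506.09055, 2015.

[7] Q. Berger, F. Caravenna, N. Turchi. Strong disorder for Stochastic Heat Flow and 2D directed polymers. arXiv:2508.02478, 2025.

[8] Q. Berger, S. Nakajima. Sharp behavior of the free energy for the two-dimensional directed polymer model. arXiv:2605.30707, 2026.

[9] N. Berger, Y. Peres. Detecting the trail of a random walker in a random scenery. *Electron. J. Probab.* 18, 2013.

[10] B. Kuipers, Y.-T. Byun. A robust, qualitative method for robot spatial learning. *AAAI*, 1988.

[11] K. Basye, T. Dean. Map learning with indistinguishable locations. arXiv:1304.1492.

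[12] C. Stachniss, D. Hähnel, W. Burgard. Exploration with active loop-closing for FastSLAM. *IROS*, 2004.

[13] M. Bosse, P. Newman, J. Leonard, S. Teller. Simultaneous localization and map building in large-scale cyclic environments using the Atlas framework. *Int. J. Robotics Res.*, 2004.

[14] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[16] V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 2004.

[17] G. Lawler, V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] P. Hitczenko. Upper bounds for the $L_p$-norms of martingales. *Probab. Theory Related Fields* 86, 1990.

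[20] G. Wang. Sharp square-function inequalities for conditionally symmetric martingales. *Trans. Amer. Math. Soc.* 328, 1991.

[21] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
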